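# Multiple Testing in Nonparametric Hidden Markov Models: The Boundary for Oracle Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple testing in a two-state hidden Markov model (HMM) whose transition matrix and emission distributions, including the null, are unknown. Abraham, Castillo and Gassiat showed that oracle performance is asymptotically attainable at a fixed parameter. We determine, up to logarithmic factors, the sample size this requires for each transition matrix. If $\pi$ is the proportion of signals and $\lambda$ is the second eigenvalue of the chain, the governing quantity is
$$N_*=\frac{N\pi(1-\lambda)\lambda^4}{(\pi+|\lambda|)^2}.$$
A single procedure has vanishing regret, uniformly over emission distributions whose likelihood ratio has $k$ monotone pieces, once $N_*\ge k(\log N)^9$. No procedure has uniformly vanishing regret when $N_*$ is bounded. The result covers sparse signals, almost independent states and slowly mixing chains. In part of the attainable region, the emission distributions cannot be estimated consistently.

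**Keywords:** multiple testing, hidden Markov models, false discovery proportion, sparsity, unknown null distribution, minimax lower bound

## 1. Introduction

### 1.1 Aim of the Paper

Observations $X_1,\dots,X_N$ are emitted by a hidden Markov chain $\theta\in\{0,1\}^N$, and we wish to find the sites at which $\theta_i=1$. An oracle that knows the parameters does so by thresholding posterior probabilities. Abraham, Castillo and Gassiat (2022), henceforth ACG, proved that a plug-in version of this rule asymptotically controls the false discovery rate (FDR) and has optimal power, with both emission distributions modelled nonparametrically.

Their theorems keep the transition probabilities and the determinant of the transition matrix away from zero. This excludes rare signals, weak dependence and long runs of signals. We ask *for which transition matrices the oracle can be matched from $N$ observations.* There are three contributions.

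- Theorems 2 and 3 give a procedure with finite-sample error control and an explicit power guarantee in terms of $N_*$. Corollary 4 deduces uniform optimality when $N_*$ exceeds a power of $\log N$. At a fixed parameter it needs no moment, smoothness or continuity assumption.
- Theorem 5 shows that the condition on $N_*$ is necessary, apart from the logarithms, near every transition matrix under consideration. This holds even for binary observations.
- Proposition 6 shows that optimal testing is possible where consistent estimation is not. An argument that passes through consistent estimators, as that of ACG does, therefore cannot reach the boundary.

### 1.2 Context

*Multiple testing.* Sun and Cai (2009) developed oracle and plug-in procedures for parametric HMMs, and ACG is the closest work to ours. Zhao and Sun (2023) obtain finite-sample FDR control in structured models when the null distribution is known or can be sampled. Roquain and Verzelen (2022) find the sparsity at which an oracle can be mimicked for independent data with an unknown Gaussian null.

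Heller and Rosset (2021) and Nie and Wu (2023) show that a constraint on the FDR alone can favour rules with a highly variable false discovery proportion (FDP). For independent data, the latter authors identify the marginal oracle used by ACG as the right benchmark when the FDP itself is controlled. This motivates our definition of regret.

*Hidden Markov models.* Nonparametric identifiability is due to Gassiat, Cleynen and Robin (2016). De Castro, Gassiat and Le Corff (2017) bound the error of plug-in posterior probabilities, and Gassiat, Kaddouri and Naulet (2023) treat plug-in clustering. Kaddouri and Ndaoud (2026) study clustering for slowly mixing chains with Gaussian emissions.

Abraham, Gassiat and Naulet (2023, 2025) give minimax rates for *estimation* near the independent submodel, and mention sparse multiple testing as a motivation. At a fixed spectral gap, their upper bounds require at least $N\pi^2\lambda^4\gtrsim1$. For sparse signals this is much stronger than our condition.

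*Origins of the methods.* Domination by a finite mixture and the use of Hellinger affinities are standard in information theory; see Barron and Cover (1991). Our three-point moments and matrix products come from spectral methods (Hsu, Kakade and Zhang, 2012; Anandkumar, Hsu and Kakade, 2012). Our use of moment coordinates for two-state chains, in both bounds, follows Abraham, Gassiat and Naulet (2023). Their Kullback–Leibler bound assumes emission probabilities bounded below, so we prove a sparse counterpart. The main new ingredient is Proposition 7, which controls expected numbers of true discoveries without requiring the emission distributions to be close.

### 1.3 Setting

Let $N\ge2$. The chain $\theta$ is stationary, with transition matrix $Q$ satisfying $Q_{01},Q_{10}>0$. Given $\theta$, the $X_i$ are independent and $X_i\sim F_{\theta_i}$, where $F_0,F_1$ are arbitrary probability measures on $\mathbb R$. Their densities with respect to $F_0+F_1$ are $f_0,f_1$. We write $H=(Q,F_0,F_1)$, with law $\Pi_H$ and expectation $E_H$, and extend the process to $\mathbb Z$ when convenient. Set
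$$\gamma=Q_{01}+Q_{10},\quad \lambda=1-\gamma,\quad \pi=Q_{01}/\gamma,\quad \sigma^2=\pi(1-\pi),\quad \omega=\pi+|\lambda|.$$
The chain is reversible, and $(Q^j)_{uv}=\pi_v+\lambda^j(\mathbf 1\{u=v\}-\pi_v)$, where $(\pi_0,\pi_1)=(1-\pi,\pi)$. The *effective sample size* satisfies
$$N_*=N\pi\gamma\lambda^4/\omega^2\le N\pi\gamma\le N. \tag{1}$$

A procedure $\varphi\in\{0,1\}^N$ is a possibly randomised function of the data. We identify it with its rejection set. With $0/0=0$, define
$$\mathrm{FDP}(\varphi)=\frac{\sum_i(1-\theta_i)\varphi_i}{\sum_i\varphi_i},\qquad \mathrm{FDR}_H(\varphi)=E_H\mathrm{FDP}(\varphi),$$
$$\mathrm{mFDR}_H(\varphi)=\frac{E_H\sum_i(1-\theta_i)\varphi_i}{E_H\sum_i\varphi_i},\qquad \mathrm{mTDR}_H(\varphi)=\frac{E_H\sum_i\theta_i\varphi_i}{N\pi}.$$
As in ACG, the benchmark is the oracle power
$$\beta_H(t)=\sup\{\mathrm{mTDR}_H(\varphi):\mathrm{mFDR}_H(\varphi)\le t\}.$$
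It depends on $N$, and the supremum is attained by weak compactness. The *regret* at level $t\in(0,1)$ is
$$\mathcal R_H(\varphi)=E_H(\mathrm{FDP}(\varphi)-t)_++\big(\beta_H(t)-\mathrm{mTDR}_H(\varphi)\big)_+ .$$
Vanishing regret implies both $\mathrm{FDR}_H\le t+o(1)$ and $\mathrm{mTDR}_H\ge\beta_H(t)-o(1)$.

**Assumption A.** For a fixed $\vartheta>0$, we have $\pi\le\min(1/2,1-t)-\vartheta$.

The null is thus the more frequent state, which is the first labelling convention in ACG. Levels $t\ge1-\pi$, at which the oracle rejects everything, are excluded. Since $\lambda\ge-\pi/(1-\pi)$, the assumption gives $1-|\lambda|\asymp1-\lambda^2\asymp\gamma$.

Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\vartheta$. In Section 3 and Appendix B they may also depend on $t$.

### 1.4 Outline of the Paper

Section 2 presents the procedure and its guarantees, and Section 3 gives the impossibility results. Section 4 discusses their scope. The upper bounds are proved in Section 5, using lemmas from Appendix A. Appendix B proves the lower bounds.

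## 2. The Hierarchical Bayesian Procedure

### 2.1 Definition

Write $[D]=\{1,\dots,D\}$. A *coding* is a nondecreasing map $\tau:\mathbb R\to[D]$. The coded observations $Y_i=\tau(X_i)$ form an HMM with the same hidden chain.

To *round* a probability vector $x$ of length $d$, replace it by the probability vector proportional to $(\max(1,\lceil dNx_j\rceil))_{j\le d}$. Consider all parameters on $[D]$ with $Q_{01}\le Q_{10}$. Let $\mathcal G_D$ be the finite set obtained from them by rounding both rows of $Q$ and both emission vectors. Let $\bar\Pi_D$ be the law obtained by drawing a parameter uniformly from $\mathcal G_D$ and then drawing $(\theta,Y)$ from the corresponding stationary HMM.

**Definition 1.** A set $S\subseteq[N]$ is *admissible* for $y\in[D]^N$ if
$$\bar\Pi_D(\mathrm{FDP}(S)>t\mid Y=y)\le N^{-30D}.$$
Let $S_D(y)$ be a largest admissible set. The procedure $\hat\varphi^{(t)}$ rejects a largest set among the $S_D(\tau(X_1),\dots,\tau(X_N))$, over all $D\le N$ and all codings $\tau$. Ties are broken lexicographically.

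The empty set is always admissible. The procedure depends only on $t$ and the ranks of the observations.

### 2.2 Theoretical Guarantees

**Theorem 2.** For every $H$ with $\pi\le1/2$,
$$\Pi_H\big(\mathrm{FDP}(\hat\varphi^{(t)})>t\big)\le1/N.$$
In particular, $\mathrm{FDR}_H(\hat\varphi^{(t)})\le t+1/N$.

Say that the likelihood ratio has *$k$ monotone pieces* if $\mathbb R$ can be divided into $k$ intervals on each of which a version of $f_1/f_0\in[0,\infty]$ is monotone. This class is nonparametric and imposes no condition on tails or smoothness. Monotone likelihood ratio models have $k=1$, and any two Gaussian distributions have $k\le2$.

**Theorem 3.** Grant Assumption A. Let $0<\varepsilon<t$ and $0<\beta\le\beta_H(t-\varepsilon)$. Suppose that one of the following holds, for a sufficiently large constant $C_0$.

1. The likelihood ratio is constant on each of $D$ intervals partitioning $\mathbb R$, as when the data take $D$ values, and $N_*\ge C_0D\varepsilon^{-2}(\beta^{-1}\log N)^{7}$.
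2. The likelihood ratio has $k$ monotone pieces, and $N_*\ge C_0k\varepsilon^{-3}(\beta^{-1}\log N)^{17/2}$.
3. The emission distributions are arbitrary, $\lambda\ne0$, and $N$ exceeds a threshold depending on $H,\vartheta,\varepsilon,\beta$.

Then, with probability at least $1-2/N$, the procedure $\hat\varphi^{(t)}$ has FDP at most $t$ and makes at least $(1-C\varepsilon)\beta N\pi$ true discoveries.

**Corollary 4.**

(a) Let $\varepsilon_N=1/\log\log N$. Let $\mathcal H_N$ contain all $H$ satisfying Assumption A whose likelihood ratio has $k$ monotone pieces for some $k\le N_*/(\log N)^9$. Then
$$\sup_{H\in\mathcal H_N}\mathcal R_H(\hat\varphi^{(t+\varepsilon_N)})\to0.$$

(b) Fix any $H$ with $\pi<1/2$ and $\lambda\neq0$. For every $t\in(0,1-\pi)$, with at most one exception,
$$\mathrm{mTDR}_H(\hat\varphi^{(t)})\ge\beta_H(t)-o(1).$$
There is no exception if $F_1(f_1>Mf_0)>0$ for all $M$.

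The proof of Theorem 3 first replaces the oracle by a rule that reads a short window of coded data. We then show that every parameter which fits the observations assigns almost the same expected number of true discoveries to this rule. Its rejection set is therefore admissible, and $\hat\varphi^{(t)}$ rejects at least as many hypotheses.

## 3. Limits to Testing and to Estimation

Call a parameter *binary* if $F_0$ and $F_1$ are supported on $\{0,1\}$. Its likelihood ratio has one monotone piece.

**Theorem 5.** Let $Q$ satisfy Assumption A. There are binary parameters $H^0$ and $H^1$ with the following properties. The first has transition matrix $Q$. The second has the same $\lambda$ and a signal proportion in $[\pi,(1+\vartheta)\pi]$. Every procedure satisfies
$$r(\varphi):=E_{H^0}(\mathrm{FDP}(\varphi)-t)_++\mathcal R_{H^1}(\varphi)\ge c(1+N_*)^{-4}.$$
If $N_*\ge1$ and $\lambda^2\le c\pi$, the pair can be chosen so that $\beta_{H^1}(t)\ge1/2$ and $r(\varphi)\ge cN_*^{-1/2}$.

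Thus $N_*\to\infty$ is necessary for uniformly vanishing regret. The second assertion shows that the exponent of $\varepsilon$ in case 1 of Theorem 3 is optimal. Indeed, for this pair, Theorems 2 and 3 give $r(\hat\varphi^{(t+\varepsilon)})\lesssim\varepsilon$ when $\varepsilon=C((\log N)^7/N_*)^{1/2}$ is small.

**Proposition 6.** Suppose $\pi\to0$, $\lambda>0$ and $N\lambda^4\to0$. There are sequences of binary parameters $H$, with these values of $(\pi,\lambda)$, and $H'$, such that
$$\pi'/\pi\to2,\qquad\lambda'=2\lambda,\qquad F_1(\{1\})=1,\qquad F_1'(\{1\})\to1/2,$$
while the total variation distance between the two laws of $(X_i)_{i\le N}$ tends to zero. Both parameters have oracle power at least $1/2-o(1)$ at level $t$.

For example, take $\pi=\lambda=N^{-3/10}$. No estimator of $F_1$ is consistent under both sequences. Yet $N_*\asymp N^{1/10}$, so our procedure has vanishing regret under both.

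## 4. Discussion

### 4.1 The Phase Diagram

Take $k$ bounded, $\pi\asymp N^{-a}$ and $\lambda\asymp N^{-b}$, with $a,b>0$. By Corollary 4 and Theorem 5, uniformly vanishing regret is attainable exactly when
$$\max(a+2b,\;4b-a)<1.$$
For $1/4<b<1/3$, this requires an intermediate sparsity, $4b-1<a<1-2b$. Sparsity can help because rare signals must be well separated from the null for even the oracle to find them. For slowly mixing chains with $1-\lambda\asymp N^{-g}$, $g>0$, the condition is $a+g<1$.

### 4.2 The Fixed-Parameter Setting

The signal strength assumption of ACG implies the last condition of Corollary 4(b). Under Assumption A, Theorem 2 and that corollary therefore give their FDR upper bound and power guarantee. Their moment condition, supremum-norm consistency requirement and continuity condition on the law of the likelihood ratio are not needed. In particular, the power guarantee covers count data, a case they leave open.

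### 4.3 Limitations

Our procedure differs from the plug-in rule of ACG. It uses an exhaustive search, and we make no claim of computational efficiency. The upper and lower bounds on the boundary differ by logarithmic factors. Above the boundary, the rate $N_*^{-1/2}$ is shown to be optimal only when $\lambda^2\le c\pi$. The lower bounds concern the expected excess of the FDP, rather than a constraint on the FDR alone. We do not treat the second labelling convention of ACG, which uses a known point at which the likelihood ratio diverges.

## 5. Proofs

We use the Hellinger distance $\mathsf h$, defined by $\mathsf h^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$. If $\mathsf h(P,P')\le h$, then
$$|P'\phi-P\phi|\le2h(P|\phi|^2)^{1/2}+h^2\|\phi\|_\infty. \tag{2}$$
This follows from $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$.

For a parameter $H$ on a finite alphabet, let $p_H$ be the mass function of $(Y_i)_{i\le N}$. Define
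$$k_0=\lceil2/(1-|\lambda|)\rceil,\qquad m=k_0\lceil20\log N\rceil\asymp\gamma^{-1}\log N,$$
$$L=(Y_0,Y_{-1},\dots,Y_{1-m}),\qquad R_k=(Y_{k+1},\dots,Y_{k+m}),$$
$$\Phi(L)=E_H[\theta_0\mid L],\qquad\rho=\operatorname{Var}_H(\Phi(L))/\sigma^2\le1.$$
Set $\Phi=\pi$ on strings of probability zero. Primes refer to a second parameter $H'$, and $E=E_H$. The following result is proved in Section 5.2.

**Proposition 7.** Let $H,H'$ be parameters on the same finite alphabet, where $H$ satisfies Assumption A and $\pi'\le1/2$. Suppose that, for some $K\ge1$,
$$\sum_y\sqrt{p_H(y)p_{H'}(y)}\ge e^{-K},\qquad \xi:=\Big(\frac{K\log N}{N_*\rho^5}\Big)^{1/2}\le c.$$
Then $|\lambda'|^m\le N^{-20}$. Moreover, every $[0,1]$-valued $\psi=\psi(L,R_0)$ with $E\psi\le\pi/\vartheta$ satisfies
$$|E'[\theta_0\psi]-E[\theta_0\psi]|\le C\xi\pi.$$

### 5.1 Proofs: FDP Control and Power

**Proof of Theorem 2.** For $D\le N$ we have $|\mathcal G_D|\le(2N)^4(DN)^{2D}\le N^{12D}$. Rounding preserves the inequality $Q_{01}\le Q_{10}$, and every parameter in $\mathcal G_D$ has $1/(6N)\le\pi'\le1/2$.

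Each probability is at most $1+1/N$ times its rounded value. The probability of any path $(\theta,y)$ is therefore at most $6Ne^2\le N^7$ times its probability under the rounded parameter. Hence, for any fixed coding, the laws of $(\theta,Y)$ satisfy
$$\Pi_H\le N^{20D}\bar\Pi_D. \tag{3}$$
By admissibility, $\Pi_H(\mathrm{FDP}(S_D(Y))>t)\le N^{-10D}$.

To handle all codings at once, put $M=2N^3$. Partition $\mathbb R$ into the $j/M$-quantiles of $(F_0+F_1)/2$, $1\le j<M$, and the open intervals they delimit. Each open interval has mass at most $2/M$ under either emission distribution. Outside an event of probability $N^2/M=1/(2N)$, no such interval contains two observations.

Every coding then agrees on the sample with one that is constant on the cells of this deterministic partition. There are at most $(2M)^D\le N^{5D}$ of these. The total error probability is at most $1/(2N)+\sum_{D\ge1}N^{-5D}\le1/N$. ∎

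A *local rule* of half-width $w$ is a $[0,1]$-valued function of the observations at sites $-w,\dots,w$.

**Lemma 8.** Grant Assumption A and let $0<\varepsilon\le t$. Fix a coding into $[D]$ and a local rule $\psi$ of the coded data, with $2w+1\le m$. Suppose that
$$E\psi=a\pi>0,\qquad E[\theta_0\psi]\ge(1-t+\varepsilon)a\pi,\qquad N_*\ge C_1D\varepsilon^{-2}(a^{-1}\log N)^7,$$
with $C_1$ sufficiently large. Then $\hat\varphi^{(t)}$ makes at least $(1-\varepsilon)aN\pi$ rejections with probability at least $1-1/N$.

**Proof.** Write $H$ also for the coded parameter. We have $a\le1/\vartheta$. By (1), taking $C_1$ large ensures that $D\le N$, $m/N\le\varepsilon/8$ and $\pi\ge1/(2N)$.

Let $U=(U_i)$ consist of independent uniform variables, independent of everything else, and set
$$S=\{w<i\le N-w:\ U_i\le\psi(Y_{i-w},\dots,Y_{i+w})\}.$$
Since $\varepsilon^2aN\pi/m\gtrsim C_1D\log N$, Lemma 10 gives
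$$\big||S|-aN\pi\big|\le\varepsilon aN\pi/4 \tag{4}$$
with $\Pi_H$-probability at least $1-N^{-4}$. On this event, $\mathrm{FDP}(S)>t$ implies the event
$$\mathcal E=\Big\{\sum_{i\in S}\theta_i<(1-t+\varepsilon/4)aN\pi\Big\}.$$
We bound the posterior probability of $\mathcal E$. Call $H'\in\mathcal G_D$ *near* if $\sum_y\sqrt{p_H(y)p_{H'}(y)}\ge N^{-50D}$, and *far* otherwise.

For far $H'$, Markov's inequality applied to the square root of the likelihood ratio gives
$$\Pi_H\big(p_{H'}(Y)>N^{-52D}p_H(Y)\big)\le N^{-24D}.$$
By a union bound and (3), the far parameters have posterior mass at most $N^{-32D}$, except with probability $N^{-12D}$.

For near $H'$, apply Proposition 7 with $K=50D\log N$. Lemma 11 gives $\rho\gtrsim a/\log N$, so $\xi\lesssim\varepsilon a/\sqrt{C_1}$. For large $C_1$ it follows that
$$E'\sum_{i\in S}\theta_i\ge(N-2w)(1-t+3\varepsilon/4)a\pi\ge(1-t+\varepsilon/2)aN\pi.$$
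The bound on $|\lambda'|^m$ allows us to use Lemma 10 under $H'$, giving $\Pi_{H'}(\mathcal E)\le N^{-56D}$. By (3),
$$E_H\big[\bar\Pi_D(\mathcal E,\ H'\text{ near}\mid Y,U)\big]\le N^{-36D}.$$
This posterior probability is therefore at most $N^{-32D}$, except with probability $N^{-4D}$.

With probability at least $1-3N^{-4}$, then, (4) holds and
$$\bar\Pi_D(\mathrm{FDP}(S)>t\mid Y,U)\le2N^{-32D}\le N^{-30D}.$$
As $U$ is independent of $(\theta,Y)$, the realised set $S$ is admissible for $Y$. The procedure rejects at least $|S|$ hypotheses. ∎

**Proof of Theorem 3.** We construct a local rule of coded data such that
$$E[\theta_0\psi]\ge(1-\varepsilon/4)\beta\pi,\qquad E\psi\le\frac{\beta\pi}{1-t+\varepsilon}+\frac{\varepsilon\beta\pi}4. \tag{5}$$
To see that this suffices, put $a=\beta/(1-t+3\varepsilon/4)$. Then $E\psi\le a\pi<1$ and $E[\theta_0\psi]\ge(1-t+\varepsilon/2)a\pi$. Increase $\psi$ until $E\psi=a\pi$. Lemma 8, with $\varepsilon/2$, and Theorem 2 give at least
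$$(1-t)(1-\varepsilon/2)aN\pi\ge(1-C\varepsilon)\beta N\pi$$
true discoveries, with the required probability.

*Localisation.* Randomly thinning the oracle gives a procedure with
$$E\sum_i\theta_i\varphi_i=\beta N\pi,\qquad E\sum_i\varphi_i\le\frac{\beta N\pi}{1-t+\varepsilon}.$$
Let $B=\int\sqrt{f_0f_1}$. Lemma 9 turns this procedure into a local rule $\psi_0$ of the original data with $E\psi_0\le\beta\pi/(1-t+\varepsilon)$ and
$$E[\theta_0\psi_0]\ge\beta\pi-2w\pi/N-(|\lambda|^{1/2}B)^w. \tag{6}$$

In cases 1 and 2, take $w=\lceil3\log N/(1-|\lambda|^{1/2}B)\rceil$. Then $2w+1\le m$, and the last term of (6) is at most $N^{-3}$. The hypotheses and (1) give $w/N\lesssim\varepsilon\beta/C_0$ and $\varepsilon^2\beta\pi\gtrsim C_0/N$. The total loss in (6) is thus at most $\varepsilon\beta\pi/8$. In case 3, the same holds for a large fixed $w$ and all large $N$.

*Coding.* Given a coding, suppose that $\tilde F_0,\tilde F_1$ give its cells the same masses as $F_0,F_1$ and have a common conditional distribution within each cell. Let $\psi$ be the conditional expectation of $\psi_0$ given the coded window, computed under $\tilde H=(Q,\tilde F_0,\tilde F_1)$. By sufficiency,
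$$E\psi=E_{\tilde H}\psi_0,\qquad E[\theta_0\psi]=E_{\tilde H}[\theta_0\psi_0].$$
The squared Hellinger distance between the two laws of $(\theta_i,X_i)_{|i|\le w}$ is at most
$$(2w+1)\{\mathsf h^2(F_0,\tilde F_0)+\pi\,\mathsf h^2(F_1,\tilde F_1)\}. \tag{7}$$
By (2), we obtain (5) if (7) is at most $c\varepsilon^2\beta\pi$.

In case 1, take $\tilde F_u=F_u$. In case 3, replace $f_u$ by its conditional expectation under the measure $F_0+F_1$, along increasing finite interval partitions that generate the Borel sets. Martingale convergence gives a suitable fixed partition. Since $N_*$ is then proportional to $N$, Lemma 8 applies for large $N$.

In case 2, put $R=\sqrt{f_1/f_0}$ and let $\eta\in(0,1)$. Divide $[0,\infty]$ into the interval $\{|R-1|\le N^{-3}\}$, the interval $\{R>N^3\}$, and $O(\eta^{-1}\log N)$ intervals on which $|R-1|$ varies by a factor of at most $1+\eta$. Their preimages give a coding with $D\lesssim k\eta^{-1}\log N$.

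Use the conditional distribution of $F_1$ on cells where $R>N^3$, and that of $F_0$ on the others. On the latter cells, the square root of the new likelihood ratio differs from $R$ by at most $\eta|R-1|+2N^{-3}$. Since $F_0(R>N^3)\le N^{-6}$,
$$\mathsf h^2(F_0,\tilde F_0)\le2N^{-6},\qquad\mathsf h^2(F_1,\tilde F_1)\le4\eta^2(1-B)+8N^{-6}.$$
As $w(1-B)\lesssim\log N$, expression (7) is $O(\pi\eta^2\log N+N^{-5})$. Choose $\eta=c\varepsilon(\beta/\log N)^{1/2}$ with $c$ small. Then $D\lesssim k\varepsilon^{-1}\beta^{-1/2}(\log N)^{3/2}$, and the hypothesis of case 2 implies that of Lemma 8. ∎

**Proof of Corollary 4.** (a) By Theorem 2, the first term of the regret is at most $\varepsilon_N+1/N$. The second is at most $\varepsilon_N$ if $\beta_H(t)\le\varepsilon_N$. Otherwise, apply case 2 of Theorem 3 at level $t+\varepsilon_N$, with $\varepsilon=\varepsilon_N$, $\beta=\beta_H(t)$ and $\vartheta/2$. Its hypothesis holds for large $N$, because $\varepsilon_N^{-23/2}=o(\sqrt{\log N})$.

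(b) Let $t_*$ be the infimum of $E[(1-\theta_0)\psi]/E\psi$ over all local rules with $E\psi>0$. If $t<t_*$, Lemma 9 with $w\to\infty$ and $w=o(N)$ gives
$$\beta_H(t)-o(1)\le\frac{1-t_*}{1-t}\,\beta_H(t).$$
Hence $\beta_H(t)\to0$, and the claim holds.

If $t>t_*$, applying a suitable fixed local rule along the sequence gives a procedure with $E\sum_i(1-\theta_i-t)\varphi_i\le-dN$, for some $d>0$ and all large $N$. Use this procedure with probability $\varepsilon/d$, and the level-$t$ oracle otherwise. The resulting mFDR is at most $t-\varepsilon$, so $\beta_H(t-\varepsilon)\ge\beta_H(t)-\varepsilon/d$. Apply case 3 of Theorem 3 with $\beta$ ranging over the multiples of $\varepsilon$, and then let $\varepsilon\to0$.

Under the final condition, the rules $\mathbf 1\{f_1(X_0)>Mf_0(X_0)\}$ show that $t_*=0$. ∎

### 5.2 Proofs: Stability of the Number of True Discoveries

**Proof of Proposition 7.** Put $h=10(mK/N)^{1/2}$. The definition of $N_*$ gives
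$$h\lesssim\xi\rho^{5/2}\sqrt\pi\,\lambda^2/\omega\le\xi\rho^{5/2}\sqrt\pi\,|\lambda|. \tag{8}$$
In particular, $4m\le N$. Define $b=(\Phi-\pi)/\rho$. Then
$$|b|\le1/\rho,\qquad E[b(L)\mid\theta_0=u]=u-\pi,\qquad E\,b(L)^2=\sigma^2/\rho.$$
By reversibility, $(\theta_0,L)$ and $(\theta_{k+1},R_k)$ have the same law under any stationary parameter.

Consider any law of $(Y_{1-m},\dots,Y_{2m})$ within Hellinger distance $h$ of the law under $H$. Write $\Delta[\cdot]$ for the difference of expectations under the two laws. By (2) and (8), for $|\phi|\le1$ and $0\le k\le m$,
$$|\Delta[b(L)\phi]|+|\Delta[b(R_k)\phi]|\lesssim\xi\rho^2\pi|\lambda|. \tag{9}$$

*Step 1: comparison on a stationary window.* Conditionally on earlier observations, a block of length $4m$ is an HMM with some initial distribution. The affinity $\sum_y\sqrt{p_Hp_{H'}}$ is thus at most the largest block affinity, over pairs of initial distributions, raised to the power $\lfloor N/(4m)\rfloor$. For some pair, the squared Hellinger distance between the block laws is therefore at most $16mK/N$.

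Discard the first $m$ sites and label the rest $1-m,\dots,2m$. Since $|\lambda|^m\le N^{-20}$, replacing the $H$-law by its stationary version costs at most $\sqrt2N^{-10}$ in Hellinger distance. Hence (9) applies to the possibly nonstationary $H'$-law.

Let $c_k=\operatorname{Cov}(b(L),b(R_k))$. The Markov property gives $c_k=\sigma^2\lambda^{k+1}$ and, whatever the initial distribution, $c_k'=(\lambda')^kc_0'$. By (9), $|c_k'-c_k|\lesssim\xi\pi|\lambda|$. Dividing by $c_0'$ gives
$$|(\lambda')^k-\lambda^k|\lesssim\xi,\qquad0\le k\le m. \tag{10}$$
At $k=k_0$ this yields $|\lambda'|^{k_0}\le e^{-2}+C\xi\le e^{-1}$, so $|\lambda'|^m\le N^{-20}$.

The discarded sites therefore bring $H'$ close to stationarity too. The two *stationary* laws of the window are within distance $h$, and we use these from now on.

*Step 2: a moment ratio.* Define
$$\alpha'=E'[b(L)\mid\theta_1=1]-E'[b(L)\mid\theta_1=0].$$
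Its counterpart under $H$ is $\lambda$. We claim that
$$\alpha'=\lambda(1+O(\xi)),\qquad\pi'=\pi+O(\xi). \tag{11}$$
The second error is absolute, and may be much larger than $\pi$. Let $g,\delta$ be given by Lemma 12. In this step we prove (11) when $\gamma\ge\gamma_0$, for the absolute constant $\gamma_0$ chosen in Step 3. In this case $\delta\gtrsim\rho$.

Write $x=b(L)$, $y=b(R_1)$ and $g=g(Y_1)$. Given $\theta_1$, these variables are independent, and $x,y$ have the same law. Put $\delta'=F_1'g-F_0'g$. Their mixed central moments under $H'$ are
$$\mu'_{xg}=\sigma'^2\alpha'\delta',\qquad\mu'_{xy}=\sigma'^2\alpha'^2,\qquad\mu'_{xgy}=\sigma'^2(1-2\pi')\alpha'^2\delta'.$$
The same formulas hold under $H$, where all three variables are centred.

We have $E[x^2\mid\theta_0=1]\le1/\rho$ and $E[x^2\mid\theta_0=0]\le\pi/\rho$. Since $Q_{11}\le\omega$ and $Q_{01}\le2\pi$, reversibility gives
$$E[x^2\mid\theta_1=1]\lesssim\omega/\rho,\qquad E[x^2\mid\theta_1=0]\lesssim\pi/\rho.$$
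Consequently,
$$E[x^2y^2]\lesssim\frac{\omega^2}{\rho^2},\qquad E[x^2g^2y^2]\lesssim\frac{\pi\omega^2+\pi^2(\pi+\lambda^2)}{\rho^2}\lesssim\frac{\pi\omega^2}{\rho^2}.$$
Now (2), (8) and (9) give
$$|\Delta[xgy]|\lesssim\xi\rho\pi\lambda^2,\qquad|\Delta[xy]|\lesssim\xi\sqrt\pi\lambda^2,\qquad|E'g|\lesssim\xi\rho\sqrt\pi,$$
$$|E'x|+|E'y|+|\Delta[xg]|+|\Delta[gy]|\lesssim\xi\rho\pi|\lambda|.$$
In particular, $|E'[xy]|\lesssim\sqrt\pi\lambda^2$ and $|E'[xg]|+|E'[gy]|\lesssim\pi|\lambda|$. Expanding the central moments and using $\delta\gtrsim\rho$, we obtain
$$\mu'_{xg}=\sigma^2\lambda\delta(1+O(\xi)),\qquad\mu'_{xy}=\lambda^2(\sigma^2+O(\xi)),$$
$$\mu'_{xgy}=\sigma^2\lambda^2\delta(1-2\pi+O(\xi)).$$
The ratio of the third moment to the first is
$$(1-2\pi')\alpha'=\lambda(1-2\pi+O(\xi)).$$
Since $(1-2\pi')^2+4\sigma'^2=1$, it follows that
$$\alpha'^2=((1-2\pi')\alpha')^2+4\mu'_{xy}=\lambda^2(1+O(\xi)).$$
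As $1-2\pi'\ge0$ and $1-2\pi\ge2\vartheta$, the numbers $\alpha'$ and $\lambda$ have the same sign. This proves (11).

*Step 3: slowly mixing chains.* Suppose $\gamma<\gamma_0$. One observation may now carry little information, so we accumulate it over a block.

Let $s=\frac14\min(1,\gamma/\delta)$, $\zeta=e^{\mathrm isg}$, $z_u=F_u\zeta$ and $Z=\operatorname{diag}(z_0,z_1)$. Lemma 12 gives $|z_u-1-\mathrm is(u-\pi)\delta|\le s^2\delta$. Hence
$$|z_u-1|\le\gamma,\qquad|z_1-z_0|\ge s\delta/2\gtrsim\gamma\rho. \tag{12}$$
Let $A$ have rows $(1,b_u)$, where $b_u=E[b(L)\mid\theta_0=u]$. Both $A$ and $A^{-1}$ are bounded in the maximum row sum norm, which we use in this step. For $0\le k\le m$,
$$W_k:=E\Big[\binom1{b(L)}\prod_{j=1}^k\zeta(Y_j)\,\big(1,\ b(R_k)\big)\Big]=A^{\mathsf T}\operatorname{diag}(\pi_0,\pi_1)\,Q(ZQ)^kA.$$
Thus $W_0=\operatorname{diag}(1,\lambda\sigma^2)$ and $W_0^{-1}W_k=T^k$, where $T=A^{-1}ZQA$. These powers are uniformly bounded.

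Define the primed matrices using the same functions $b$ and $\zeta$. Since $|\zeta|=1$, (2), (8) and (9) give $\|W_0^{-1}(W_k'-W_k)\|\lesssim\xi\rho$. It follows that $W_0'$ and $A'$ are invertible, and that
$$\|(T')^k-T^k\|\lesssim\xi\rho,\qquad0\le k\le m.$$

By (12), $\|T-I\|\le C_2\gamma$ for an absolute constant $C_2\ge1$. Choose $\gamma_0=1/(10C_2)$ and $k=\lfloor\gamma_0/\gamma\rfloor$. All powers of $T$ and $T'$ up to $k$ are within $1/4$ of $I$. In the identity
$$T^k-(T')^k=\sum_{j<k}T^j(T-T')(T')^{k-1-j},$$
each summand is therefore within $\frac9{16}\|T-T'\|$ of $T-T'$. Hence $\|T-T'\|\lesssim\gamma\xi\rho$.

The same argument applies with $\zeta\equiv1$, in which case $T$ becomes $A^{-1}QA$. Multiplying by the inverses of these latter matrices shows that $G=A^{-1}ZA$ satisfies $\|G-G'\|\lesssim\gamma\xi\rho$. Direct calculation gives, for either parameter,
$$G_{21}=\frac{z_1-z_0}{b_1-b_0},\qquad G_{22}-G_{11}=(b_0+b_1)G_{21},\qquad G_{12}=-b_0b_1G_{21}.$$
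By (12), we conclude that
$$b_0'+b_1'=1-2\pi+O(\xi),\qquad b_0'b_1'=-\sigma^2+O(\xi).$$
Thus $d'=b_1'-b_0'$ satisfies $d'^2=1+O(\xi)$. Also,
$$b_0'+b_1'-(1-2\pi')d'=2E'b(L)=O(\xi).$$
This forces $d'>0$, so $d'=1+O(\xi)$ and $\pi'=\pi+O(\xi)$. Since $\alpha'=\lambda'd'$ and $\lambda\ge1/2$, (10) completes the proof of (11).

*Step 4: true discoveries.* Let $P$ be the law of $L$, and define the signed measure
$$\Gamma(\cdot)=\operatorname{Cov}(\theta_0,\mathbf 1\{L\in\cdot\}).$$
Then $\|\Gamma\|_1\le2\sigma^2$. For any $\phi$, the covariance of $b(L)$ and $\phi(R_0)$ is $\lambda\Gamma\phi$ under $H$ and $\alpha'\Gamma'\phi$ under $H'$. By (9), $\|\alpha'\Gamma'-\lambda\Gamma\|_1\lesssim\xi\pi|\lambda|$. Together with (11), this gives
$$\|\Gamma'-\Gamma\|_1\lesssim\xi\pi. \tag{13}$$

The law of $(L,R_0)$ is $P\otimes P+\lambda\Gamma\otimes\Gamma/\sigma^2$. Given $\theta_0=1$, it is $(P+\Gamma/\pi)\otimes(P+\lambda\Gamma/\pi)$. Eliminating $\Gamma\otimes\Gamma$ yields
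$$E[\theta_0\psi]=(1-\pi)E\psi-(1-2\pi)(P\otimes P)\psi+(\Gamma\otimes P)\psi+\lambda(P\otimes\Gamma)\psi. \tag{14}$$
The same identity holds under $H'$. It contains no negative power of $\pi$, which is why the absolute error in (11) suffices.

We have $E\psi\lesssim\pi$ and $(P\otimes P)\psi\le E\psi+4\sigma^2\lesssim\pi$. By (2), each changes by $O(h\sqrt\pi+h^2)=O(\xi\pi)$ on passing to $H'$. By (13) and $\|P-P'\|_1\le2h$, so do $(\Gamma\otimes P)\psi$ and $(P\otimes\Gamma)\psi$. All four quantities are $O(\pi)$, and their coefficients in (14) change by $O(\xi)$, by (10) and (11). The result follows. ∎

## Appendix A. Auxiliary Results for Section 2

**Lemma 9.** Let $B=\int\sqrt{f_0f_1}$, $w\ge1$ and $2w+1\le N$. For every procedure $\varphi$ there is a local rule $\psi$ of half-width $w$ such that
$$E\psi\le\frac1NE\sum_i\varphi_i,\qquad E[\theta_0\psi]\ge\frac1NE\sum_i\theta_i\varphi_i-\frac{2w\pi}N-(|\lambda|^{1/2}B)^w.$$

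**Proof.** Let $I$ be an interval containing $i$, with right endpoint $j=i+w$. Extending $I$ to the right changes $E[\theta_i\mid X_I]$ in $L^1$ by at most
$$E\big|E[\theta_i\mid X_I,\theta_j]-E[\theta_i\mid X_I]\big|=2E|\operatorname{Cov}(\theta_i,\theta_j\mid X_I)|\le E|\operatorname{Cov}(\theta_i,\theta_j\mid X_I)|^{1/2}.$$
The joint densities of $(\theta_i=u,\theta_j=v,X_I=x)$ form the matrix
$$M(x)=\operatorname{diag}(a_0,a_1)\prod_{l=i+1}^jQ\operatorname{diag}(f_0(x_l),f_1(x_l)),$$
where $a_u$ is the joint density of $\theta_i=u$ and the observations in $I$ up to site $i$. The last expectation therefore equals
$$\int|\det M|^{1/2}=(|\lambda|^{1/2}B)^w\int\sqrt{a_0a_1}\le\tfrac12(|\lambda|^{1/2}B)^w.$$
Reversibility gives the same bound for extension to the left. Hence, for $w<i\le N-w$,
$$E\big|E[\theta_i\mid X_1,\dots,X_N]-E[\theta_i\mid X_{i-w},\dots,X_{i+w}]\big|\le(|\lambda|^{1/2}B)^w.$$
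Take $\psi(x)=N^{-1}\sum_{w<i\le N-w}E[\varphi_i\mid(X_{i-w},\dots,X_{i+w})=x]$. The omitted sites contribute at most $2w\pi$ expected true discoveries. ∎

**Lemma 10.** Suppose $\pi\le1/2$, $2w+1\le m$ and $|\lambda|^m\le\pi/N$, where here $m$ may be any integer. For $w<i\le N-w$, let $Z_i\in[0,1]$ be a function of $(\theta_j,Y_j,U_j)_{|j-i|\le w}$, with independent auxiliary variables $U_j$. If $\mu=E\sum_iZ_i$ and $0<x\le1$, then
$$\Pi_H\Big(\Big|\sum_iZ_i-\mu\Big|\ge x\mu\Big)\le6\exp(-x^2\mu/(6m)).$$

**Proof.** For $j\ge m$ we have $(Q^j)_{uv}\le(1+1/N)\pi_v$. Within a residue class modulo $2m$, the joint law of the windows is thus at most $e$ times the product of their marginal laws. Hölder's inequality over the classes gives, for all real $s$,
$$E\exp\Big(\frac s{2m}\sum_iZ_i\Big)\le\exp\Big(1+\frac\mu{2m}(e^s-1)\Big).$$
The usual Chernoff optimisation finishes the proof. ∎

In the next two lemmas, Assumption A holds and the notation is that of Section 5. Put $\Phi_k=E[\theta_k\mid Y_1,\dots,Y_k]$ and $V_k=\operatorname{Var}\Phi_k$. By stationarity, $V_k$ is nondecreasing and $V_m=\rho\sigma^2$. The prediction $\Phi_k^-=E[\theta_k\mid Y_1,\dots,Y_{k-1}]$ equals $\pi+\lambda(\Phi_{k-1}-\pi)$, so
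$$E(\Phi_k-\Phi_k^-)^2=V_k-\lambda^2V_{k-1}. \tag{15}$$

**Lemma 11.** If a local rule with $2w+1\le m$ satisfies $E\psi=a\pi>0$ and $E[\theta_0\psi]\ge(1-t)a\pi$, then $\rho\gtrsim a/\log N$.

**Proof.** Let $j=w+1$ and $M_k=E[\theta_j\mid Y_1,\dots,Y_k]$. We have $\operatorname{Cov}(\theta_0,\psi)\ge\vartheta a\pi$ and $\operatorname{Var}\psi\le a\pi$. By Cauchy–Schwarz, $\operatorname{Var}M_m\ge\vartheta^2a\pi$.

For $k>j$, the variables $\theta_j$ and $Y_k$ are independent given $\theta_k,Y_1,\dots,Y_{k-1}$. Therefore
$$M_k-M_{k-1}=(J_1-J_0)(\Phi_k-\Phi_k^-),$$
where $J_u=E[\theta_j\mid\theta_k=u,Y_1,\dots,Y_{k-1}]\in[0,1]$. Summing the variances of the martingale increments and using (15),
$$\operatorname{Var}M_m\le V_j+\sum_{k=j+1}^m(V_k-\lambda^2V_{k-1})\le V_m\{1+m(1-\lambda^2)\}\lesssim\rho\pi\log N.\qquad∎$$

**Lemma 12.** There are a function $g$ with $|g|\le1$ and a number $\delta$ with $\gamma\rho\lesssim\delta\le1$ such that
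$$F_ug=(u-\pi)\delta,\qquad F_1g^2\le2\delta,\qquad F_0g^2\le2\delta\min(1,\pi+\lambda^2).$$

**Proof.** Define
$$J(p)=1-\int_{\{f_0f_1>0\}}\frac{f_0f_1}{(1-p)f_0+pf_1}.$$
This function is concave and takes values in $[0,1]$. If state 1 has prior probability $p$, its posterior probability after one observation has variance $p(1-p)J(p)$. By (15) and Jensen's inequality,
$$(1-\lambda^2)V_m\le E[\Phi_{m+1}^-J(\Phi_{m+1}^-)]\le\pi J(p),$$
where now
$$p=E[(\Phi_{m+1}^-)^2]/\pi=\pi+\lambda^2\rho(1-\pi).$$
Take $\delta=J(p)$ and $g_0=pf_1/((1-p)f_0+pf_1)$. Then $F_1g_0-F_0g_0=\delta$. The variance formula above gives $\operatorname{Var}_{F_0}g_0\le p\delta$ and $\operatorname{Var}_{F_1}g_0\le\delta$. Subtract the stationary mean of $g_0$ to obtain $g$. The stated bounds follow from $\pi\le p\le\min(1,\pi+\lambda^2)$. ∎

## Appendix B. Proofs of the Lower Bounds

For a binary parameter, write $q_u=F_u(\{1\})$, and call $i$ a *hit* if $X_i=1$. Let $\Theta=\sum_i\theta_i$.

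### B.1 Few Runs of Signals

**Lemma 13.** Let $Q$ satisfy Assumption A and put $\Lambda=1+N\pi\gamma$. There are binary $H^0,H^1$, both with transition matrix $Q$, such that $r(\varphi)\gtrsim\Lambda^{-2}$ for every $\varphi$.

**Proof.** Set $k=\min(N,1+\lfloor t/(4\gamma)\rfloor)$. Under $H^0$ take $q_0=q_1=1/N$. Under $H^1$ take $q_0=0$ and $q_1=u/k$, where $u\in(0,1]$ will be chosen.

Under $H^1$, form $\lfloor N/k\rfloor$ blocks of length $k$ and reject every block containing a hit. Within a block, $\Pi(\theta_i=1,\theta_j=0)\le\pi t/4$. The expected number of false discoveries per block is thus at most $k\pi ut/4$. The expected number of true discoveries is at least $k\pi(1-t/4)(1-e^{-u})\ge k\pi u/4$. Hence $\beta_{H^1}(t)\ge u/8$.

Let $\chi(x)$ be the probability that $\varphi$ rejects something on data $x$, and let $e_i$ be the sequence whose only hit is $i$. Under $H^0$ the data are independent of $\theta$, so Jensen's inequality gives $r(\varphi)\ge\vartheta E_{H^0}\chi(X)$. Therefore
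$$\chi(0)+N^{-1}\sum_i\chi(e_i)\lesssim r(\varphi).$$

Put $M=\sum_{j=0}^{N-1}(Q^j)_{11}$. Then $M\le\min(N,N\pi+C/\gamma)\lesssim k\Lambda$. The Markov property gives $E[\Theta\theta_i]\le2\pi M$ and $E\Theta^3\le6N\pi M^2$. Splitting according to whether there are zero, one or more hits,
$$\begin{aligned}\mathrm{mTDR}_{H^1}(\varphi)&\le\chi(0)+\frac{2uM}{kN}\sum_i\chi(e_i)+6\Big(\frac{uM}k\Big)^2\\&\lesssim(1+u\Lambda)r(\varphi)+u^2\Lambda^2.\end{aligned}$$
The left side is at least $u/8-r(\varphi)$. Take $u=c\Lambda^{-2}$ with $c$ small. ∎

### B.2 Weak Dependence

Define
$$\delta=q_1-q_0,\quad f=q_0+\pi\delta,\quad v=\lambda\sigma^2\delta^2,\quad s=\lambda\{(1-2\pi)\delta+f\},\quad\kappa=\lambda^2/\omega.$$
Note that $N_*=N\pi\gamma\kappa^2$ and $\kappa\le|\lambda|$. We write $\mathrm{KL}(H,H')$ for the Kullback–Leibler divergence between the laws of $(X_i)_{i\le N}$.

**Lemma 14.** Let $H,H'$ be binary, with $\pi,\pi'\le1/2$, $f'=f$, $v'=v$ and $q_1=1$. Suppose that
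$$\pi',q_0,q_0'\asymp\pi,\qquad|\lambda'|\asymp|\lambda|,\qquad\delta,\delta',1-f\gtrsim1,\qquad|s-s'|\le\alpha|\lambda|.$$
Put $\eta=1-q_1'$. If $|\lambda|$ is below a sufficiently small constant, then
$$\mathrm{KL}(H,H')\lesssim N\pi\kappa^2\alpha^2+N\min(\eta^2\lambda^4,\ \eta\pi\kappa^2).$$

**Proof.** Let $P_i$ and $P_i^+$ be the conditional probabilities of $\theta_i=1$ given $X_1,\dots,X_{i-1}$ and given $X_1,\dots,X_i$. Then $P_{i+1}=\pi+\lambda(P_i^+-\pi)$. Write the predictive probability of a hit as
$$p_i=q_0+\delta P_i=f+z_i.$$
Bayes' formula gives $z_1=0$ and $z_{i+1}=T_{X_i}(z_i)$, where
$$T_1(z)=\frac{v+sz}{f+z},\qquad T_0(z)=\frac{(\lambda-s)z-v}{1-f-z}.$$
These fractional linear maps have determinants $\lambda q_0q_1$ and $\lambda(1-q_0)(1-q_1)$. Primed quantities are computed under $H'$ from the same data, and all expectations below are under $H$.

For either parameter, $|z_i|\lesssim|\lambda|$, $p_i\gtrsim\pi\asymp f$ and $1-p_i\gtrsim1$. Hence $|z_i|/p_i\lesssim\min(1,|\lambda|/\pi)\lesssim|\lambda|/\omega$. After a non-hit, $P_i^+\le P_i$, so $|z_{i+1}|\lesssim|\lambda|(\pi+|z_i|)$. A hit has probability $f$, and thus $E|z_{i+1}|\lesssim|\lambda|(\pi+E|z_i|)$. For small $|\lambda|$, induction gives $E|z_i|\lesssim|\lambda|\pi$. Consequently,
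$$Ez_i^2\lesssim\lambda^2\pi,\qquad E[z_i^2/p_i]\lesssim\kappa\pi, \tag{16}$$
and the same bounds hold for $z_i',p_i'$.

We also have
$$p_{i+1}'\gtrsim\omega\ \text{ after a hit},\qquad p_{i+1}'\gtrsim\pi+\eta|\lambda|p_i'\ \text{ after a non-hit}. \tag{17}$$
For $\lambda'\le0$ this follows from $|\lambda|\lesssim\pi$. For $\lambda'>0$ we have $P_i'\gtrsim\pi$, so $P_i'\asymp p_i'$. The updated probability is then bounded below by a constant after a hit, and by $\eta P_i'$ after a non-hit. This proves (17).

Let $d_i=z_i-z_i'$. After a hit, the determinant formula gives
$$|d_{i+1}|\lesssim|\lambda|\Big(\frac{\pi|d_i|}{p_ip_i'}+\frac{\alpha|z_i|}{p_i}\Big).$$
Since $q_1=1$, the map $T_0$ is constant, with value $T_0(0)=T_0'(0)$. After a non-hit we therefore have $|d_{i+1}|\lesssim\eta|\lambda||z_i'|$.

Put $\mathcal D_i=E[d_i^2/p_i']$. Using (17), then (16) and $\pi+\eta|\lambda|p_i'\ge\max(\pi,\eta\omega p_i')$,
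$$\begin{aligned}\mathcal D_{i+1}&\lesssim\kappa\mathcal D_i+\kappa\alpha^2E\frac{z_i^2}{p_i}+\eta^2\lambda^2E\frac{z_i'^2}{\pi+\eta|\lambda|p_i'}\\&\lesssim\kappa\mathcal D_i+\pi\kappa^2\alpha^2+\min(\eta^2\lambda^4,\eta\pi\kappa^2).\end{aligned}$$
For small $|\lambda|$, the coefficient of $\mathcal D_i$ is at most $1/2$. Finally, $\mathcal D_1=0$, and the chain rule gives $\mathrm{KL}(H,H')\lesssim\sum_i\mathcal D_i$. ∎

**Lemma 15.** There are constants $\varepsilon_0,\lambda_0,M>0$ with the following property. Let $Q$ satisfy Assumption A, with $|\lambda|\le\lambda_0$, and let $0<\varepsilon\le\varepsilon_0$. There are binary $H^0,H^1$, with transition matrices as in Theorem 5 and $\beta_{H^1}(t)\ge1/2$, such that:

(a) $\mathrm{KL}(H^0,H^1)\lesssim N_*\varepsilon$, and $\mathrm{KL}(H^0,H^1)\lesssim N_*\varepsilon^2$ if $\lambda^2\le\pi$.

(b) If $\mathrm{KL}(H^0,H^1)\le1/8$ and $N\pi\varepsilon^2\ge M$, then $r(\varphi)\gtrsim\varepsilon$ for every $\varphi$.

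**Proof.** *Construction.* Primes refer to $H^1$. Take $\pi'=(1+\varepsilon)\pi$ and $\lambda'=\lambda$. With $j(x)=\sqrt{x/(1-x)}$, define the common hit probability $f$ by
$$\frac f{1-f}=\frac{j(\pi)\sigma'}{1-t-\pi'}.$$
At $\varepsilon=0$ this gives $f=\pi/(1-t)$. The right side increases by a relative amount of order $\varepsilon$, because $\sigma'/\sigma-1\asymp\varepsilon$. Hence, for some $c_1>0$,
$$(1+c_1\varepsilon)\pi\le(1-t)f\le(1+C\varepsilon)\pi,\qquad1-f\gtrsim1. \tag{18}$$
Set
$$q_1=1,\quad q_0=\frac{f-\pi}{1-\pi},\qquad q_1'=f+(1-f)\frac{j(\pi)}{j(\pi')},\quad q_0'=\frac{tf}{1-\pi'}.$$
The definition of $f$ says that $\pi'q_1'=(1-t)f$. Both parameters thus have hit probability $f$, and $\sigma'\delta'=\sigma\delta=(1-f)j(\pi)$.

It follows that $v'=v$, $|s-s'|\lesssim\varepsilon|\lambda|$ and $\eta=1-q_1'\lesssim\varepsilon$. Lemma 14 gives (a), since $\lambda^4\lesssim\pi\kappa^2$ when $\lambda^2\le\pi$. Under $H^1$, rejecting all hits has mFDR equal to $t$. Thus $\beta_{H^1}(t)\ge q_1'\ge1/2$.

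*Posterior bounds.* Let $a_i=\Pi_{H^1}(\theta_i=1\mid X)$. Given the other states, the prior odds of $\theta_i=1$ have order $\pi$, $Q_{11}'$ or $(Q_{11}')^2/\pi$, according as zero, one or two neighbours are in state 1. The likelihood ratio has order $1/\pi$ at a hit and is $O(\varepsilon)$ at a non-hit.

For $\lambda\ge0$ we have $Q_{11}'\ge\pi$, so $a_i$ is bounded below at hits. For $\lambda<0$, all three prior odds are $O(\pi)$. Each site is then null with probability bounded below, conditionally on everything else. The neighbours of $i$ are therefore all null with posterior probability bounded below, and $a_i$ is again bounded below at hits. In both cases, for some $c_2>0$,
$$a_i\ge c_2\ \text{ at hits},\qquad a_i\le C\varepsilon+x_i\ \text{ at non-hits}. \tag{19}$$
Here $x_1=x_N=0$ and, at the other sites,
$$x_i=\mathbf 1\{X_i=0,\ \lambda^2>\pi\}\,\Pi_{H^1}(\theta_{i-1}=\theta_i=\theta_{i+1}=1\mid X).$$
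Since $Q_{11}'\lesssim|\lambda|$ when $\lambda^2>\pi$, we have $E_{H^1}\sum_ix_i\lesssim N\pi\varepsilon\lambda^2$.

*Proof of (b).* Suppose $r(\varphi)\le\zeta\varepsilon$ for a small constant $\zeta$, and take $M=\zeta^{-2}$. Let $Z=\sum_i(\varphi_i-X_i)$.

Under either parameter, $\Theta$ and $\sum_iX_i$ have variance $O(N\pi)$. By the inequalities of Chebyshev and Markov, outside an event of probability $O(\sqrt\zeta)$, both are within $\sqrt\zeta\,\varepsilon N\pi$ of their means and $\mathrm{FDP}\le t+\sqrt\zeta\,\varepsilon$. Combining this with $(1-\mathrm{FDP})\sum_i\varphi_i\le\Theta$ and (18), for small $\zeta$ we get
$$\Pi_{H^0}(Z\le-c_1\varepsilon N\pi/2)\ge3/4,\qquad\Pi_{H^1}(Z>C\varepsilon N\pi)\lesssim\sqrt\zeta.$$
By Pinsker's inequality, the first event has probability at least $1/2$ under $H^1$.

Let $G=\sum_ia_i(\varphi_i-X_i)$. The assumed power of $\varphi$ gives
$$E_{H^1}G=N\pi'(\mathrm{mTDR}_{H^1}(\varphi)-q_1')\ge-2\zeta\varepsilon N\pi. \tag{20}$$
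On the other hand, for small $\varepsilon$, (19) gives
$$G\le C\varepsilon Z_+-c_2Z_-+\sum_ix_i.$$
Use this bound on $\{Z\le C\varepsilon N\pi\}$. On the complement, use $G\le E_{H^1}[W\mid X]$, where $W=\sum_i\theta_i(1-X_i)$. Given $\theta$, the variable $W$ is binomial with parameters $\Theta$ and $\eta$, so $E_{H^1}W^2\lesssim(\varepsilon N\pi)^2$. Cauchy–Schwarz now yields
$$E_{H^1}G\le\varepsilon N\pi\big\{-c_1c_2/4+C(\varepsilon+\lambda^2+\zeta^{1/4})\big\}.$$
For sufficiently small $\varepsilon_0,\lambda_0,\zeta$, this contradicts (20). ∎

**Proof of Theorem 5.** If $|\lambda|>\lambda_0$, then $N\pi\gamma\lesssim N_*$, and Lemma 13 suffices.

Otherwise, take $\varepsilon=c_3/(1+N_*)$, with $c_3\le\varepsilon_0$ small enough that the divergence in Lemma 15 is at most $1/8$. If $N\pi\varepsilon^2\ge M$, that lemma gives $r(\varphi)\gtrsim(1+N_*)^{-1}$. If not, then $N\pi\gamma\lesssim(1+N_*)^2$, and Lemma 13 gives $r(\varphi)\gtrsim(1+N_*)^{-4}$.

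For the second assertion, take $\varepsilon=c_3N_*^{-1/2}$. The divergence is again at most $1/8$ for small $c_3$. Moreover, $N\pi\varepsilon^2\ge c_3^2/(2\lambda^2)$. If $\lambda^2\le c\pi$ with $c$ small, this is at least $M$, and $|\lambda|\le\lambda_0$. Lemma 15 applies. ∎

**Proof of Proposition 6.** Define $H$ by $q_1=1$ and $f=\pi/(1-t/2)$, so that $\delta\to1$. Define $H'$ by $\lambda'=2\lambda$, $f'=f$, $\delta'>0$ and
$$\sigma'^2\delta'^2=\tfrac12\sigma^2\delta^2,\qquad(1-2\pi')\delta'=\tfrac12\{(1-2\pi)\delta-f\}.$$
These equations determine $\delta'$ and $\pi'$, since $4\sigma'^2+(1-2\pi')^2=1$. They give $\delta'\to1/2$ and $\pi'\sim2\pi$. Hence $q_0'=f-\pi'\delta'\sim tf/2$ and $q_1'\to1/2$, so $H'$ is a valid parameter for large $N$.

By construction, $v'=v$ and $s'=s$. Lemma 14 gives $\mathrm{KL}(H,H')\lesssim N\lambda^4\to0$, and Pinsker's inequality gives the total variation claim. Under either parameter, rejecting all hits has mFDR tending to $t/2$. Its power is $q_1$ under $H$ and $q_1'$ under $H'$. ∎
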